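# The Value of Short-Term Predictions in the Multi-Kind Bahncard Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-kind Bahncard problem, a traveler chooses online from a menu of cards that differ in price, discount and validity period. We determine the optimal competitive ratio, up to absolute constants, when the traveler receives a prediction of the total fare over each validity period. Suppose that the menu has $D$ distinct periods, that no card reduces a fare below a fraction $\beta$, and that the prediction error is $\eta$. The optimal deterministic ratio is $\Theta(\min\{D,\,1/\beta,\,\eta+\log(4/\beta)\})$, and the optimal randomized ratio is $\Theta(\min\{\log(2D),\,1/\beta,\,\eta+\log\log(4/\beta)\})$. Our algorithms do not know $\eta$. On unrestricted menus, predicted totals thus improve the deterministic ratio exponentially and the randomized ratio doubly exponentially.

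## 1 Introduction

A Bahncard is a prepaid card that lowers railway fares until it expires. Deciding online when to buy one is a basic model of recurring rent-or-buy decisions [1]. Railways and cloud providers usually offer a menu of such contracts. In the *multi-kind* Bahncard problem [2], a card of kind $i$ costs $C_i$, is valid for time $T_i$, and multiplies fares by $\beta_i$.

Learning-augmented algorithms use predictions that may be wrong [3, 4]. Their *consistency* is the competitive ratio with exact predictions, and their *robustness* is the ratio with arbitrary predictions. Zhao, Tang, Chen and Deng [5] proposed a particularly light prediction for the Bahncard problem: the total fare over the next validity period. For one kind of card with discount factor $\beta$, their algorithm PFSUM is $2/(1+\beta)$-consistent and $1/\beta$-robust.

With one kind of card, ratio $2-\beta$ is available without predictions, so a prediction can save at most a factor of two. With a menu, no constant ratio is possible without predictions [6]. It is also unclear whether totals help, since a total does not say whether the fares are concentrated enough for a short card or spread out enough to need a long one.

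In this paper, we determine what these predictions are worth. Consider menus with at most $D$ distinct periods, any number of kinds, and all $\beta_i\ge\beta$. Let $\eta$ be the largest prediction error, measured in units of the price of the card concerned. Logarithms are binary, and

$$L:=\log(4/\beta).$$

We prove that the optimal worst-case competitive ratios are

$$
\mathrm{CR}_{\rm det}=\Theta\big(\min\{D,\ 1/\beta,\ \eta+L\}\big),\qquad
\mathrm{CR}_{\rm rand}=\Theta\big(\min\{\log(2D),\ 1/\beta,\ \eta+\log L\}\big). \tag{1}
$$

For $\beta=0$, we read $1/\beta=L=\infty$. In each case one algorithm attains (1) for all $\eta$, so its consistency, robustness and dependence on the error are all of optimal order. The upper bounds also tolerate a further factor-two error in every prediction.

When $D$ is unrestricted, the best ratio without predictions is $\Theta(1/\beta)$, which never buying a card achieves. Accurate totals lower this to $\Theta(\log(1/\beta))$, and with randomization to $\Theta(\log\log(1/\beta))$, as $\beta\to0$. They cannot lower it to a constant.

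The main idea is to compare past and predicted fares on a time scale set by the algorithm's own spending. An entropy argument shows that these comparisons mislead at only $O(L)$ scales on average, however large the menu is. We also give an online rounding that loses only a constant factor on every menu.

## 2 Related Work

**The Bahncard problem.** For one kind of card, the optimal ratios without predictions are $2-\beta$ for deterministic algorithms [1] and $e/(e-1+\beta)$ for randomized ones [1, 7]. Timm and Storandt [2] studied several kinds, giving an optimal offline algorithm and online strategies without predictions. Related models include multislope ski rental [8] and cloud instance reservation [9].

**Parking permits.** In Meyerson's parking permit problem [6], permits differ only in price and duration. With $D$ types, the deterministic and randomized ratios have orders $D$ and $\log D$. Coester and Turoczy [10] sharpened both. Their rounding and Meyerson's rely on all valid permits being equally useful, which fails when discounts differ. To our knowledge, our $O(\log(2D))$ bound for arbitrary menus is new even without predictions. Appendix A extends it to permits with capacities, where the previous bounds we know of are linear in the number of types [11, 12].

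**Learning-augmented algorithms.** The Bahncard algorithms of [13, 14] take a predicted purchase schedule. For parking permits, Ameli, Sanità and Venzin [15] use predicted requests, and Coester, Tudose and Turoczy [16] use a predicted dual solution. These predictions carry much more information than totals. Our prediction model and the idea of testing both past and future come from [5].

We also use multiplicative updates [17] in the sliding-window form of [10], and our lower bounds build on Meyerson's recursive instances. Repairing a rounding from expensive classes to cheap ones is familiar from weighted paging [18]. The entropy estimate in Lemma 4.4 is a standard argument for dyadic weights; see [19].

## 3 Preliminaries

A card of kind $i$ has $C_i,T_i>0$ and $\beta\le\beta_i<1$. If bought at time $t$, it is valid in $[t,t+T_i)$. The input is a finite sequence of requests $(t,p)$ with increasing times $t$ and fares $p\ge0$. At a request, the algorithm may buy any cards, even while holding others. It then pays $p$ times the smallest factor among its valid cards, or $p$ if it has none. The optimal offline cost is $\mathrm{OPT}$. Randomized algorithms face an oblivious adversary.

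Let $c_i(t)$ be the total fare of the requests in $[t,t+T_i)$. Together with the request at time $t$, the algorithm receives a prediction $\hat c_i(t)\ge0$ for every kind. The error is

$$\eta:=\max_{i,t}\ |\hat c_i(t)-c_i(t)|/C_i .$$

This is the maximum error of [5], normalized by price. Our upper bounds use only the weaker inequalities

$$\hat c_i(t)\le 2c_i(t)+\eta C_i,\qquad c_i(t)\le 2\hat c_i(t)+\eta C_i. \tag{2}$$

**Normalization.** Each algorithm chooses a base $h\ge2$. The *level* $\ell_i$ of kind $i$ is the largest integer $\ell$ with $\beta_i\le h^{-\ell}$, and is $\infty$ if $\beta_i=0$. We round prices up to powers of $4$ and discard kinds of level $0$. We then repeatedly discard any kind that another kind *dominates*, meaning that the other has no higher price, no lower level and no shorter period.

Retained kinds with the same level have distinct prices, and so do retained kinds with the same period. From here through Section 4, $C_i$ is the rounded price, so (2) still holds. $\mathrm{OPT}$ always refers to the original menu.

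**The meter.** An algorithm processes each fare continuously while real time stands still. Let $P$ be the total fare processed so far. At every moment the algorithm has a *current level* $\lambda$, and if $\lambda>0$ it holds a valid card of level at least $\lambda$. Its *meter* $y$ starts at $0$ and obeys

$$dy=h^{-\lambda}\,dP .$$

Thus $\beta P\le y\le P$. The level $\lambda$ never decreases during a request, and the ticket is paid after the request has been processed. Hence the total ticket cost is at most $y$. Simultaneous events are handled one at a time in a fixed order. Kind $i$ is *active* while $\ell_i>\lambda$.

A *fractional* algorithm may buy any nonnegative amount of a card at proportional cost. If $x_i$ is its valid amount of kind $i$, then $\lambda$ is the largest level with $\sum_{\ell_i\ge\lambda}x_i\ge1$, or $0$ if there is none. Consequently,

$$\sum_{i\text{ active}}x_i<1. \tag{3}$$

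An algorithm has *exposure* $\rho$ if, for every retained kind $i$ and every window $[\tau,\tau+T_i)$, the meter gains at most $\rho C_i$ on the requests of that window while $i$ is active.

**Lemma 3.1.** *An algorithm with exposure $\rho$ satisfies $y\le\max\{h,4\rho\}\cdot\mathrm{OPT}$.*

*Proof.* Consider a card in the optimal solution, of a kind $j$ with $\ell_j\ge1$. Let $i$ be a retained kind that equals or dominates $j$. On the requests served with this card, the meter gains at most $\rho C_i$ while $i$ is active. This is at most $4\rho$ times the card's original price. While $i$ is inactive, $h^{-\lambda}\le h^{-\ell_j}\le h\beta_j$, so the gain is at most $h$ times the optimal solution's ticket cost. On all other requests, the optimal solution pays at least a $1/h$ fraction of the fare. Summing these bounds proves the lemma. ∎

The analyses in Section 4 may be stopped after any request. Costs and $\mathrm{OPT}$ then refer to that prefix, while $c_i(t)$ and $\eta$ still refer to the whole input.

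## 4 Learning-Augmented Algorithms for the Multi-Kind Bahncard Problem

### 4.1 Initial Attempt

We first ignore the predictions. This gives the robustness bounds and the rounding used later.

**Lemma 4.1.** *Given a deterministic fractional online algorithm, a randomized online algorithm can hold a card of level at least $\lambda$ at the end of every request at which $\lambda>0$. Its expected card cost is at most $16$ times the fractional card cost.*

*Proof.* Let $K$ be the number of retained kinds. Issue a *token* of kind $i$ whenever the cumulative amount bought of kind $i$ reaches a positive multiple of $1/(2K)$. The token has price $C_i$ and level $\ell_i$, and lives for time $T_i$. The total price of all tokens is at most $2K$ times the fractional card cost. At least $2Kx_i-1$ tokens of kind $i$ are alive. So if $\lambda>0$, at least $K$ live tokens have level at least $\lambda$.

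We simulate $K$ travelers and copy one of them, chosen uniformly at the start. Number the distinct prices $1,\dots,s$ in increasing order, and call these numbers *classes*. Add $K$ permanent dummy tokens of level $0$ and class $s+1$. Rank tokens by level, breaking ties by order of issue. Let $A_j$ be the set of the $K$ best tokens of class at least $j$. Every token of $A_j$ with class greater than $j$ also belongs to $A_{j+1}$.

We maintain bijections $\pi_j$ from the travelers to $A_j$ such that

$$\pi_{j+1}(a)\in A_j\ \Longrightarrow\ \pi_j(a)=\pi_{j+1}(a). \tag{4}$$

Hence $\pi_j(a)$ either has class $j$ or equals $\pi_{j+1}(a)$. Initially all $\pi_j$ are the same assignment of the dummies.

At each request, delete the expired tokens and insert the new ones, one at a time. An update of class $k$ leaves $A_j$ unchanged for $j>k$, and replaces at most one element of every other $A_j$. We repair $\pi_k,\pi_{k-1},\dots,\pi_1$ in this order. To repair $\pi_j$:

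1. Make the assignments required by (4).
2. Every other traveler keeps her old token if it has class $j$ and is still in $A_j$.
3. The remaining tokens all have class $j$. Give them to the remaining travelers, each of whom buys a card of her new token's kind.

Let $n_j$ be the number of travelers for whom $\pi_j$ changes. All but at most $n_{j+1}+2$ travelers $a$ satisfy three conditions: $u=\pi_{j+1}(a)$ is unchanged, $u$ is not entering $A_j$, and the old $\pi_j(a)$ is not leaving $A_j$. For such a traveler, if $u$ was in $A_j$, then rule 1 assigns it to her again. Otherwise $u$ remains outside $A_j$, and rule 2 applies.

Thus $n_j\le n_{j+1}+2$, and $n_{k+1}=0$. An update of a token with price $C$ therefore costs at most $\sum_{r\ge0}2(r+1)4^{-r}C<4C$. Each token causes at most two updates. The average traveler pays at most $8\cdot 2K/K=16$ times the fractional card cost.

Finally, if $\lambda>0$, the token $\pi_1(a)$ has level at least $\lambda$. It equals $\pi_j(a)$ for its own class $j$, so traveler $a$ bought a card for it under rule 3. She did so no earlier than the token was issued, so the card is still valid. ∎

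**Proposition 4.2.** *Without predictions, there are a deterministic $O(D)$-competitive algorithm and a randomized $O(\log(2D))$-competitive algorithm.*

*Proof.* Use $h=2$. For each period, call the cheapest active kind with that period its *candidate*. While $i$ is active, the candidate $j$ of its period has $C_j\le C_i$. The prices of all such kinds $j$ sum to at most $\frac43C_i$.

In the deterministic algorithm, $\lambda$ is the highest level of a valid card. Every kind has an account, which gains $dy/D$ while the kind is a candidate. When an account reaches the kind's price, it is emptied and a card is bought. The card cost is at most $y$. Within a window of length $T_j$, kind $j$ is a candidate for at most $DC_j$ units of the meter, because it stays inactive once bought. So the exposure is at most $\frac43D$.

The fractional algorithm buys every candidate at rate $dx_j=(x_j+1/D)\,dy/C_j$. By (3), its card cost is at most $2y$. Let $x$ be the amount of kind $j$ bought so far within a window of length $T_j$. While $j$ is a candidate, $x<1$ and $dx\ge(x+1/D)\,dy/C_j$. Hence $j$ is a candidate for at most $C_j\ln(D+1)$ units, and the exposure is at most $\frac43\ln(D+1)$.

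Lemmas 3.1 and 4.1 complete the proof. ∎

### 4.2 Second Attempt

PFSUM buys when the past and predicted totals both reach the break-even value $C_i/(1-\beta_i)$. This test does not choose between kinds. Take two kinds with prices $1$ and $M\ge2$, periods $1$ and $M^2$, and factor $M^{-2}$. A request of fare $2M$ passes the test for both. If it is the only request, the long card costs $M$ while $\mathrm{OPT}\le2$. If it recurs at times $0,1,\dots,M^2-1$, short cards cost $M^2$ while $\mathrm{OPT}\le3M$.

We therefore compare the prediction with the fare processed during a fixed amount of spending. Assume $\beta>0$ until Section 4.5.

A *clock* $z$ starts at $0$ and at every moment either runs with the meter ($dz=dy$) or stands still. A *block* is a dyadic interval $U=[a2^k,(a+1)2^k]$ of clock values. It is *completed* when $z$ reaches its right end. Its *mass* $m(U)$ is the increase of $P$ between the first moments at which $z$ equals its two ends. Mass is additive, and $m(U)\ge|U|$.

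A *monitor* has a clock and a width $w$, which is a power of two. At each moment it watches at most one kind $i$, and we require $w\ge\eta C_i$. Its *segments* are the blocks $Q$ of length $32w$. The first subblock of length $w$ is the *head* $Q_0$ of the segment, and the second is its *trial*. The monitor *fires* under two rules.

- **Future rule.** When a head is completed, at time $t$, fire if the watched kind $i$ has $\hat c_i(t)\ge7m(Q_0)$.
- **Past rule.** When a segment is completed, fire if $m(Q)\le16m(Q_0)$.

A firing under the future rule is *useful* if its trial is completed at a time earlier than $t+T_i$. All other firings are *wasted*.

**Lemma 4.3.** *Consider a stretch of processing whose requests all precede time $\tau'$. Suppose that at every time $t$ in the stretch, the monitor watches a kind $i$ with $t+T_i\ge\tau'$. If its clock gains more than $64w$, then the monitor fires during the stretch.*

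*Proof.* Some segment $Q$ is processed strictly inside the stretch. Suppose the future rule does not fire when its head is completed at time $t$. By (2) and $\eta C_i\le w\le m(Q_0)$, we have $c_i(t)\le15m(Q_0)$. The rest of the mass of $Q$ belongs to requests in $[t,t+T_i)$. Hence $m(Q)\le16m(Q_0)$, and the past rule fires. ∎

The next bound does not depend on the number of monitors.

**Lemma 4.4.** *For any finite set of monitors with a common clock and distinct widths, the sum of the widths over all wasted firings is $O(Ly)$.*

*Proof.* Call a block *unbalanced* if one of its halves carries at least $4/7$ of its mass. We first bound the total length of the completed unbalanced blocks.

Let $B$ be the power of two in $[y,2y)$. Extend the mass from the final clock value up to $B$ with density one. Then $m([0,B])\le P+B\le2B/\beta$. Define

$$H(U):=|U|\ln\big(m(U)/|U|\big)\ge0 .$$

If the halves $U'$ and $U''$ carry fractions $\theta$ and $1-\theta$ of the mass of $U$, then

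$$H(U)-H(U')-H(U'')=\frac{|U|}2\ln\frac1{4\theta(1-\theta)} .$$

This is nonnegative, and it is at least $\frac{|U|}{2}\ln\frac{49}{48}\ge|U|/98$ if $U$ is unbalanced. Summing over the dyadic tree to any finite depth gives

$$\sum_{U\text{ unbalanced}}|U|\le98\,H([0,B])\le196\,y\ln(2/\beta). \tag{5}$$

Each wasted firing falls into one of four cases.

**Case I.** *The past rule fired.* Let $Q_0\subset Q_1\subset\dots\subset Q_5=Q$ be the blocks from the head up to the segment. The five ratios $m(Q_{j-1})/m(Q_j)$ have product at least $1/16>(4/7)^5$. So some $Q_j$ with $j\ge1$ is unbalanced, and we charge $w$ to it.

In the other cases, the future rule fired at a time $t$ for a kind $i$.

**Case II.** *The trial has not been completed.* Each monitor has at most one such firing, and its width is at most $y$. The widths are distinct powers of two, so they sum to at most $2y$.

**Case III.** *The trial has been completed, and the head was processed entirely within the request at time $t$.* Then $w$ is at most the meter's gain on this request. The trial ends in a later request, so each monitor has at most one such firing per request. These widths also sum to at most $2y$.

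**Case IV.** *The trial has been completed, and the head began before the request at time $t$.* The trial ends at time $t+T_i$ or later. So the block $U$ formed by the head and the trial includes all fares in $[t,t+T_i)$. By (2),

$$m(U)\ge c_i(t)\ge\big(7m(Q_0)-\eta C_i\big)/2\ge3m(Q_0).$$

Thus $U$ is unbalanced, and we charge $w$ to it.

A block $U$ is charged only by monitors of width at most $|U|/2$. Each charges it at most twice, since the segment must start at the left end of $U$. The charge on $U$ is therefore at most $2|U|$, and (5) proves the lemma. ∎

### 4.3 PFSTEP Algorithm

Our deterministic algorithm PFSTEP takes a parameter $R$, a power of two. It uses the coarse base $h=L$, so the highest level $\Lambda$ in the menu satisfies $\Lambda\le L/\log L$. If no kind is retained, it buys nothing, and Lemma 3.1 gives ratio $L$. Assume therefore that $\Lambda\ge1$.

For a price $C$ in the menu, let $\mathrm{card}(C,\ell)$ be the kind with the longest period among those of price $C$ and level at least $\ell$, if there is one. A card bought as $\mathrm{card}(C,\ell)$ receives the *label* $\ell$.

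Let $\lambda_C$ be the largest label on a valid card of price at least $C$. Let $\lambda_C^+$ be the largest label on a valid card of price greater than $C$. Both default to $0$. The current level $\lambda$ is the largest label on any valid card. The *lead* of price $C$ is $\Delta_C:=\lambda_C-\lambda_C^+\ge0$. The leads telescope, so

$$\sum_C\Delta_C=\lambda\le\Lambda. \tag{6}$$

A *step at $C$* buys $\mathrm{card}(C',\lambda_{C'}+1)$ simultaneously for every price $C'\le C$ for which this kind exists. It costs at most $\frac43C$. PFSTEP makes steps under two rules.

1. Each price $C$ has a monitor of width $RC$ on the clock $y$, which watches $\mathrm{card}(C,\lambda_C+1)$. Each firing causes a step at $C$.
2. Each price $C$ has an account that gains $\Delta_C\,dy/\Lambda$. When the account reaches $C$, it is emptied and a step at $C$ is made.

The monitor gives a price its first lead, and the lead then pays for further steps.

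**Proposition 4.5.** *If $R\ge\max\{\eta,L\}$, then PFSTEP costs $O(R)\cdot\mathrm{OPT}$ on every prefix.*

*Proof.* **Card cost.** Let $S$ be the sum, over all steps, of the price at which the step is made. By (6), the accounts gain at most $y$ in total, so rule 2 contributes at most $y$ to $S$. By Lemma 4.4, wasted firings contribute $O(Ly/R)=O(y)$.

Consider a useful firing at price $C$. It buys a card of price $C$ whose label exceeds $\lambda_C^+$ and which stays valid throughout the trial.

If no step at a higher price occurs between the firing and the end of the trial, then $\Delta_C\ge1$ throughout the trial. The account of $C$ then gains at least $RC/\Lambda\ge C$. The trials of one monitor are disjoint, so these firings contribute at most $y$.

Otherwise, charge $C$ to such a higher step. A step at $C''$ is charged at most once by each lower price, so it receives at most $C''/3$.

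Altogether $S\le O(y)+S/3$. Hence the card cost is $O(y)$.

**Exposure.** Fix a retained kind $i$ of price $C$ and a window $[\tau,\tau+T_i)$. Kind $i$ can be active only while $\lambda_C<\ell_i$. Let the *phase* start at the first moment of processing in the window with $\lambda_C<\ell_i$. It lasts until $\lambda_C\ge\ell_i$ or the window ends.

During the phase, $\mathrm{card}(C,\lambda_C+1)$ exists and has period at least $T_i$. So every step at a price of at least $C$ raises $\lambda_C$ by exactly one, with a card that stays valid to the end of the window. In particular, $i$ is not active in the window after the phase.

By Lemma 4.3, the meter gains at most $64RC$ in the phase before its first step at $C$. From that step on, $\Delta_C$ never decreases during the phase:

- An expiry leaves $\lambda_C$ unchanged and can only lower $\lambda_C^+$.
- A step at a higher price raises $\lambda_C$ by one and $\lambda_C^+$ by at most one.
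- A step at $C$ raises $\Delta_C$ by one, and a step at a lower price does not affect it.

After $j$ steps at $C$ in the phase, we therefore have $\Delta_C\ge j$. By rule 2, the next one comes within $\Lambda C/j$ units of the meter. The phase has at most $\Lambda$ such steps, so the exposure is at most

$$64R+\Lambda(1+\ln\Lambda)\le64R+2L=O(R).$$

Since $h=L\le R$, Lemma 3.1 gives $y=O(R)\cdot\mathrm{OPT}$. ∎

### 4.4 PFSEED Algorithm

With randomization, a firing needs to buy only a small fraction of a card. PFSEED uses base $h=2$, so there are at most $L$ positive levels. It also takes a power of two $R$ as a parameter. For each level $\ell$, a clock $z_\ell$ runs exactly while $\lambda<\ell$. PFSEED applies Lemma 4.1 to the following fractional algorithm.

1. Each kind $i$ has a monitor of width $RC_i$ on the clock $z_{\ell_i}$, which always watches $i$. Each firing buys an amount $L^{-2}$ of kind $i$.
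2. Each active kind is bought at rate $dx_i=x_i\,dy/C_i$.

**Proposition 4.6.** *If $R\ge\max\{\eta,\log L\}$, then PFSEED has expected cost $O(R)\cdot\mathrm{OPT}$ on every prefix.*

*Proof.* **Card cost.** By (3), rule 2 costs at most $y$. A firing of width $w=RC_i$ costs $C_i/L^2\le w/L^2$. The monitors on one clock have distinct widths. Applying Lemma 4.4 to each of the at most $L$ clocks shows that wasted firings cost $O(y)$ in total.

During the trial of a useful firing, $x_i\ge L^{-2}$, and $i$ is active whenever its clock runs. So the firing costs at most $\int x_i\,dz_{\ell_i}$, taken over its trial. The trials of one monitor are disjoint, and by (3) these integrals sum to at most $y$ over all kinds.

The fractional card cost is thus $O(y)$. By Lemma 4.1, the expected total cost of PFSEED is $O(y)$.

**Exposure.** Fix $i$ and a window of length $T_i$. The meter's gain while $i$ is active equals the gain of $z_{\ell_i}$. By Lemma 4.3, this clock gains at most $64RC_i$ before the monitor of $i$ fires.

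After that firing, the amount $x$ of kind $i$ bought within the window is at least $L^{-2}$. While the clock runs, $x<1$ and $dx\ge x\,dz_{\ell_i}/C_i$. So the clock gains at most another $2C_i\ln L$. The exposure is at most $64R+2\ln L=O(R)$, and Lemma 3.1 applies. ∎

### 4.5 Unknown Prediction Error

A standard doubling argument removes the parameter $R$.

**Theorem 4.7.** *There are a deterministic and a randomized online algorithm, neither of which knows $\eta$, with respective competitive ratios*

$$O\big(\min\{D,\ 1/\beta,\ \eta+L\}\big)\quad\text{and}\quad O\big(\min\{\log(2D),\ 1/\beta,\ \eta+\log L\}\big).$$

*Proof.* Never buying has ratio at most $1/\beta$. Let the *fallback* be this strategy or the relevant algorithm of Proposition 4.2, whichever has the smaller guarantee $G$. If $\beta=0$, use the fallback.

Otherwise, let $\mathcal A_R$ be PFSTEP with $R_0=L$, or PFSEED with $R_0=\log L$. There is an absolute constant $\kappa$ such that $\mathcal A_R$ has expected cost at most $\kappa R\cdot\mathrm{OPT}$ on every prefix whenever $R\ge\max\{\eta,R_0\}$.

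Simulate the fallback and $\mathcal A_R$ for all powers of two $R\in[R_0,G]$. At each request, first advance the simulations. Permanently discard every $\mathcal A_R$ whose expected cost exceeds $\kappa R$ times the optimum of the current prefix. Both quantities are determined by the prefix and its predictions. Then follow the smallest surviving $R$, or the fallback if none survives. On switching to an algorithm, buy afresh the cards it holds.

The cost of following an algorithm, including the switch to it, is at most its own cost up to the last request on which it is followed. For $\mathcal A_R$ this is at most $\kappa R\cdot\mathrm{OPT}$ in expectation. Summing the geometric series and adding the fallback gives $O(G)\cdot\mathrm{OPT}$.

Let $R^*$ be the smallest power of two that is at least $\max\{\eta,R_0\}$. If $R^*\le G$, then $\mathcal A_{R^*}$ is never discarded, and the total is $O(R^*)\cdot\mathrm{OPT}$. The ratio is therefore $O(\min\{G,R^*\})$. ∎

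## 5 Lower Bounds

Both lower bounds use $n\le D$ kinds and an integer $F$. Kind $d\in\{1,\dots,n\}$ has price $2^d$, factor $\beta$ and period $T_d=(2F+2)^d$. Put $T_0=1$. We may assume that $n$ exceeds any fixed constant, since otherwise the bounds follow from the ratio being at least $1$.

A *$0$-group* is a request of fare $1$, called a *unit request*. A *$d$-group* starting at time $\tau$ consists of between $1$ and $F$ subgroups. These are $(d-1)$-groups starting at $\tau,\tau+2T_{d-1},\tau+4T_{d-1},\dots$. The group may end with one more request, its *filler*, at time $\tau+2FT_{d-1}$. The input is one $n$-group.

A $d$-group lies in $[\tau,\tau+T_d)$, and no other request lies in $[\tau,\tau+2T_d)$. So a window of length $T_d$ starting at a request contains exactly the remainder of that request's $d$-group. If the request is a filler outside all $d$-groups, the window contains only that filler.

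We use two versions of each input.

- **Plain version.** There are no fillers, and all predictions are $0$. If every $d$-group has at most $u2^d$ unit requests, the error is at most $u$.
- **Padded version.** Each $d$-group with $d\ge1$ has a filler that brings its total fare to exactly $F^d$. Then $c_d(t)$ is determined by the requests up to time $t$, and we supply it as an exact prediction. If $\beta F^n\le1$, a solution that covers all requests with cards pays at most $1$ for tickets.

**Proposition 5.1.** *Deterministic algorithms have ratio $\Omega(\min\{D,1/\beta,\eta\})$ on inputs with error at most $\eta$, and ratio $\Omega(\min\{D,L\})$ on inputs with exact predictions.*

*Proof.* Let $F=4$. An *event of order $d$* occurs when the algorithm buys a card of kind $d$, or when a $d$-group receives its $(n2^d)$-th unit request. The adversary opens another subgroup of a $d$-group exactly when the group has fewer than four subgroups and no event of order at least $d$ has occurred inside it.

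After an event of order $d$ in a $d$-group, that group receives no more unit requests. So every $d$-group has at most $n2^d$ unit requests, and every unit request finds the algorithm without a valid card.

Let $A$ be the algorithm's cost, and let $v_d$ be $2^d$ times the number of $d$-groups. The algorithm pays at least $1$ at every unit request, so $v_0\le A$.

Give each event of order $d$ the weight $2^d$, and let $W$ be the total weight. Purchases contribute at most $A$. Events of the second type contribute at most $v_0/n$ for each $d$. Hence $W\le2A$.

Let $k_d$ be the number of $d$-groups that contain an event of order at least $d$. Then $\sum_d2^dk_d\le2W$. All other $d$-groups have four subgroups, so

$$v_{d-1}\ge2v_d-2\cdot2^dk_d .$$

Summing over $d=1,\dots,n$ gives

$$\sum_{d=1}^nv_d\le v_0+4W\le9A .$$

Choose $d>n/2$ with $v_d\le18A/n$. An offline solution covers each $d$-group with one card of kind $d$, and each remaining filler with a card of kind $1$. Its card cost is at most

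$$v_d+2\sum_{j>d}2^{-j}v_j=O(A/n).$$

For the plain version, take $n=\min\{D,\lfloor\eta\rfloor\}$. The offline tickets cost $\beta v_0\le\beta A$, so the ratio is $\Omega(\min\{n,1/\beta\})$.

For the padded version, take $n=\min\{D,\lfloor\frac12\log(1/\beta)\rfloor\}$. The offline tickets cost at most $1\le v_d$, so the ratio is $\Omega(n)$. ∎

**Proposition 5.2.** *Randomized algorithms have ratio $\Omega(\min\{\log(2D),1/\beta,\eta\})$ on inputs with error at most $\eta$, and ratio $\Omega(\min\{\log(2D),\log L\})$ on inputs with exact predictions.*

*Proof.* **The input.** Generate a tree of groups in which each $d$-group with $d\ge1$ independently has $X$ subgroups, where $\Pr[X=k]=2^{-k}$ for $k\ge1$. Equivalently, after each unit request an independent draw decides which groups end, and the current $d$-group ends with probability $2^{-d}$. The number of unit requests in a $d$-group is geometric with mean $2^d$.

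Let $u=\lceil\ln(2n)\rceil$. Delete each unit request that, for some $d\ge1$, has at least $u2^d$ predecessors in its $d$-group in the original tree. There are $2^{n-d}$ $d$-groups in expectation, so the expected number of deletions is at most

$$\sum_{d=1}^n2^{n-d}\cdot2^d(1-2^{-d})^{u2^d}\le n2^ne^{-u}\le2^{n-1}.$$

Remove empty groups and lay out the rest with $F=u2^n$.

**Online cost.** We count only card prices and the fares of uncovered unit requests. Postponing a purchase from a filler to the next unit request does not increase this count. So assume that all purchases occur at unit requests.

In both versions, everything observed up to a unit request is determined by the draws before it. Given these draws and the algorithm's random bits, a card of kind $d$ bought at that request covers at most $2^d$ unit requests in expectation. This equals its price. The expected online cost is therefore at least the expected number of remaining unit requests, which is at least $2^{n-1}$.

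**Offline cost.** Cover a $1$-group with a card of kind $1$. For $d\ge2$, cover a $d$-group in the cheaper of two ways: use one card of kind $d$, or cover its subgroups recursively and pay $2$ to cover its filler. Let $2^do_d$ be the expected cost of this recursion before deletions, which can only lower the cost. Then $o_d\le1$. Jensen's inequality, conditional on $X$, gives

$$o_d\le\mathbb E\min\{1,Xo_{d-1}/2\}+2^{1-d}
=o_{d-1}-\mathbb E\big(Xo_{d-1}/2-1\big)^++2^{1-d}. \tag{7}$$

Let $\varepsilon=8/\log n$. If $o_{d-1}\ge\varepsilon$, the subtracted term is at least $\Pr[X\ge4/\varepsilon]\ge n^{-1/2}$. If also $d>n/2$, then $o_d\le o_{d-1}-\frac12n^{-1/2}$. For $n>16$ this cannot hold for all $d>n/2$. So $o_d<\varepsilon$ for some $d\ge\lfloor n/2\rfloor$, and (7) yields $o_n\le\varepsilon+2^{2-n/2}$. The expected offline card cost is $O(2^n/\log n)$.

For the plain version, take $n=\min\{D,\lfloor e^{\eta-1}/2\rfloor\}$, so that $u\le\eta$. The expected offline ticket cost is at most $\beta2^n$, and the ratio is $\Omega(\min\{\log n,1/\beta\})$.

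For the padded version, take $n=\min\{D,\lfloor(\frac12\log(1/\beta))^{1/2}\rfloor\}$. Then $\beta F^n\le\beta4^{n^2}\le1$, and the ratio is $\Omega(\log n)$. ∎

**Theorem 5.3.** *For all $D\ge1$, $0\le\beta<1$ and $\eta\ge0$, the optimal worst-case competitive ratios on inputs with error at most $\eta$ are given by (1), with absolute constants. This holds whether or not the algorithm knows $\eta$.*

*Proof.* Theorem 4.7 gives the upper bounds. Exact predictions are allowed for every $\eta$, and $\min\{a,b,\eta+c\}\le\min\{a,b,\eta\}+\min\{a,c\}$ for nonnegative $a,b,c$. The two parts of Proposition 5.1, and likewise of Proposition 5.2, therefore give the lower bounds. ∎

## 6 Discussions and Conclusions

We have determined the order of the optimal competitive ratio for the multi-kind Bahncard problem with predicted totals, at every prediction error. When $\beta>0$, these predictions give guarantees independent of the size of the menu and exponentially or doubly exponentially smaller than $1/\beta$. When $\beta=0$, even exact totals do not change the worst-case order, because a card that makes travel free lets an adversary pad the totals cheaply.

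We have not optimized constants or running time, and for a single kind of card our bounds do not improve the consistency constant of PFSUM. The lower bounds use the fact that predictions arrive only with requests, as in [5]. It remains open to characterize the optimal ratio for each individual menu, and to find the simplest aggregate prediction that allows constant consistency on all menus.

## References

[1] R. Fleischer. On the Bahncard problem. *Theoretical Computer Science* 268(1), 2001.

[2] M. Timm and S. Storandt. On the multi-kind BahnCard problem. *ATMOS*, 2020.

[3] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.

[4] M. Purohit, Z. Svitkina and R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

[5] H. Zhao, X. Tang, P. Chen and S. Deng. Learning-augmented algorithms for the Bahncard problem. *NeurIPS*, 2024. arXiv:2410.15257.

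[6] A. Meyerson. The parking permit problem. *FOCS*, 2005.

[7] A. Karlin, C. Kenyon and D. Randall. Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica* 36, 2003.

[8] Z. Lotker, B. Patt-Shamir and D. Rawitz. Rent, lease or buy: Randomized algorithms for multislope ski rental. *STACS*, 2008.

[9] W. Wang, B. Li and B. Liang. To reserve or not to reserve: Optimal online multi-instance acquisition in IaaS clouds. *ICAC*, 2013.

[10] C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. *ESA*, 2026. arXiv:2607.08262.

[11] X. Hu, A. Ludwig, A. Richa and S. Schmid. Competitive strategies for online cloud resource allocation with discounts: The 2-dimensional parking permit problem. *ICDCS*, 2015.

[12] M. S. de Lima, M. C. San Felice and O. Lee. On generalizations of the parking permit problem and network leasing problems. *Electronic Notes in Discrete Mathematics* 62, 2017.

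[13] É. Bamas, A. Maggiori and O. Svensson. The primal-dual method for learning augmented algorithms. *NeurIPS*, 2020.

[14] M. Drygala, S. G. Nagarajan and O. Svensson. Online algorithms with costly predictions. *AISTATS*, 2023.

[15] A. J. Ameli, L. Sanità and M. Venzin. Learning-augmented online covering problems. arXiv:2507.06032, 2025.

[16] C. Coester, A. Tudose and A. Turoczy. Learning-augmented online minimization with dual predictions. *ICML*, 2026. arXiv:2606.05380.

[17] N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science* 3(2–3), 2009.

[18] N. Bansal, N. Buchbinder and J. Naor. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM* 59(4), 2012.

[19] S. M. Buckley. Summation conditions on weights. *Michigan Mathematical Journal* 40, 1993.

## A Appendix: Permits with Capacities

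In the two-dimensional parking permit problem [11], a permit has a price, a duration and a capacity. On each day $t$, the capacities of the valid permits must sum to at least an integer demand $d_t$. We assume a known bound $d_t\le2^J$. The ratio does not depend on $J$.

**Proposition A.1.** *With $D$ distinct durations, this problem has a randomized $O(\log(2D))$-competitive algorithm.*

*Proof.* For $0\le j\le J$, a *bundle of grade $j$* consists of the fewest copies of one permit type with total capacity at least $2^j$. In the *graded problem*, each day with $d_t\ge1$ needs a single valid bundle of grade at least $\lceil\log d_t\rceil$.

Treat each bundle as a kind whose level is its grade plus one, and normalize prices and dominated kinds as in Section 3. Use the fractional algorithm of Proposition 4.2, running the meter each day until the required level is reached. The meter runs only while every bundle that could serve that day is active. The exposure bound therefore gives $y=O(\log(2D))$ times the graded optimum. Lemma 4.1 uses only the order of the levels, so it yields a feasible solution of expected cost $O(y)$.

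It remains to show that the graded optimum is $O(\mathrm{OPT})$. Replace each optimal permit of duration $T$ by at most three copies, each used only on a dyadic interval of length in $(T/2,T]$. Order the copies by decreasing interval length. For a copy of capacity $u$, let $U$ be the total capacity of that copy and the earlier copies whose intervals contain its own.

Draw $\varphi$ uniformly from $[0,1)$ and consider the grid $\{2^{k+\varphi}:k\in\mathbb Z\}$. If $(U-u,U]$ contains a grid point, replace the copy by a bundle of its type and of grade $\min\{J,\lfloor\log(4U)\rfloor\}$, provided this grade is nonnegative. Otherwise drop it. The replacement has probability at most $2u/U$ and uses at most $5U/u$ permits. The expected total cost is thus at most $30\cdot\mathrm{OPT}$.

On day $t$, the intervals $(U-u,U]$ of the copies in use cover $(0,d_t]$. One of them contains the grid point in $(d_t/2,d_t]$. For that copy $4U>2d_t$, so its bundle has the required grade. ∎
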